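# Exact maximum inner product search for stable queries using randomized trees without a reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized partition trees (RPTs) solve maximum inner product search (MIPS) exactly by first reducing it to nearest neighbor search (NNS). The resulting guarantee depends on the reduction, the origin and the largest norm in the data, although the identity of the answer does not. We ask what exact MIPS costs when all we know is that the answer survives every perturbation of the unit query of length at most $\gamma$. On such queries the usual reductions can force a forest of RPTs to do linear work. Median-split trees that use no reduction are sublinear for every $\gamma>0$ and every data set. Our main result is a tree with space $n^{1+\rho_u+o(1)}$ and query time $n^{\rho_q+o(1)}$, up to a factor of the dimension, whenever
$$\sqrt{\rho_q}+\sqrt2\,\gamma\sqrt{\rho_u}=\sqrt{1-2\gamma^2}.$$
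For example, near-linear space gives exact answers in time $n^{1-2\gamma^2+o(1)}$. We show that this curve is optimal, even on random data, among indexes that store candidates explicitly at data-independent addresses. The main tool is a geometric lemma: every large point set contains a group of points whose stable queries are detected by mutually orthogonal directions.

**Keywords** Maximum inner product search · Randomized partition trees · Perturbation stability · Time–space trade-offs

## 1 Introduction

In maximum inner product search (MIPS), a set $S\subset\mathbb R^d$ of $n$ points is preprocessed so that, given a query $q$, we can quickly find
$$p=\arg\max_{x\in S}q^\top x. \tag{1}$$
Most provable solutions transform $S$ and $q$ so that $p$ becomes a nearest neighbor. Keivani et al. (2018) combined such reductions with randomized partition trees (RPTs). They bounded the probability of missing the exact answer by a potential function of the transformed distances, and ranked four reductions by this potential.

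The potential describes the transformed problem. Translating $S$ changes it, and so does adding one long, irrelevant vector, yet neither operation changes which point wins in Eq. 1. A measure of difficulty that belongs to MIPS itself is the distance $\gamma$ that the unit query must move before another point wins. This suggests two questions:

- Can RPTs find the exact answer in sublinear time whenever $\gamma$ is a positive constant, and do they need a reduction to do so?
- What is the best trade-off between space and query time as a function of $\gamma$ alone?

For the first question, the standard reductions can make RPTs no better than a linear scan, while median splits with no reduction always give a sublinear exponent. For the second, we construct a tree that achieves on *every* data set the trade-off known for random data. We also prove a matching lower bound for a class of indexes containing both of our constructions. Table 1 lists some of the exponents. The main theorem also gives guarantees for queries that are not stable.

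**Table 1** Exponents of $n$ for exact search on $\gamma$-stable queries, with $s=\sqrt2\gamma$

| Method | Space exponent | Query exponent $\rho$ | $\rho$ at $\gamma=0.1,\ 0.25,\ 0.5$ |
|---|---|---|---|
| RPTs after T1, T2 or T3 (Proposition 1) | any | at least 1 | no saving |
| Median trees (Theorem 1) | $1+\rho$ | $\log_2\frac{\pi}{\pi-\arccos\gamma}$ | 0.911, 0.785, 0.585 |
| Witness tree (Theorem 2) | $1+\rho$ | $\frac{1-s}{1+s}$ | 0.752, 0.478, 0.172 |
| Witness tree (Theorem 2) | $1$ | $1-s^2$ | 0.980, 0.875, 0.500 |
| Witness tree (Theorem 2) | $1/s^2$ | $0$ | 0, 0, 0 |

Section 2 reviews earlier work, defines stability and shows how the reductions fail. Section 3 analyzes median trees. Section 4 proves the main theorem, and Sect. 5 proves the lower bound. Section 6 discusses limitations and open questions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $d\ge2$, and queries have unit norm. We count arithmetic operations on real numbers. Success probabilities refer to the random construction, with the query fixed in advance.

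## 2 Background and related work

### 2.1 Existing solutions for MIPS

**Reductions to NNS.** Let $\beta=\max_{x\in S}\|x\|$. The reduction ranked first by Keivani et al. (2018) is **T1** (Neyshabur and Srebro 2015):
$$P(x)=\Big(x/\beta,\ \sqrt{1-\|x\|^2/\beta^2}\Big),\qquad Q(q)=(q,0).$$
When $\beta=1$ and queries have unit norm, **T2** (Neyshabur and Srebro 2015) and **T3** (Bachrach et al. 2014) agree with **T1** up to a zero coordinate.

After a reduction, one may use data-dependent hashing (Andoni and Razenshteyn 2015), as Ahle et al. (2016) do. Andoni et al. (2017) solve $c$-approximate NNS with space $n^{1+\rho_u+o(1)}$ and query time $n^{\rho_q+o(1)}$ whenever
$$\sqrt{\rho_q}+s\sqrt{\rho_u}\ \ge\ \sqrt{1-s^2}, \tag{2}$$
where $s=1-1/c^2$. This is the curve for random unit vectors when the query has correlation $s$ with its answer (see also Christiani 2017). These results guarantee the exact MIPS answer only if all other transformed points are $c$ times farther from the query. Proposition 1 shows that stability implies no such gap.

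**Closest earlier results.** Pham (2021) avoids reductions by storing the points that are extreme along random directions, and consulting the directions on which the query is extreme. His exact recovery theorem assumes
$$q^\top(p-x)\ge\alpha(\|p_\perp\|+\|x_\perp\|)\quad\text{for all }x\ne p,$$
where $\perp$ denotes the component orthogonal to $q$. This implies stability with $\gamma=\alpha/\sqrt{1+\alpha^2}$, but stability does not imply it. His index has size $n^{\Theta(1/\alpha^2)}$. Applying it to blocks of the data saves $\Theta(\alpha^2\rho_u)$ in the query exponent for small $\alpha$, and so saves nothing in near-linear space. Under the weaker hypothesis, we save $2\gamma^2$ in near-linear space and about $2\sqrt2\gamma$ in subquadratic space.

Cherapanamjeri and Nelson (2021) compute terminal embeddings by searching for violated constraints that are normalized, like ours, by distances between data points. They obtain time $n^{1-\Theta(\varepsilon^2)}$ in near-linear space by using approximate NNS at many scales. Such methods may also give sublinear bounds for stable queries, with a loss in the exponent. Our construction needs no decomposition into scales and determines the exponent exactly.

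Khanna et al. (2026) study a different route to exact search, in which partition trees are learned under distributional assumptions.

### 2.2 Stable queries

For distinct $x,z\in S$, write $u_{xz}=(x-z)/\|x-z\|$. Note that $u_{zx}=-u_{xz}$.

**Definition 1** Let $p$ solve Eq. 1. A point $x\in S$ is a *$\gamma$-rival* if $x=p$ or $q^\top u_{px}<\gamma$. The number of $\gamma$-rivals is $m_\gamma(q)$. The query is *$\gamma$-stable* if $m_\gamma(q)=1$.

A point $x\neq p$ is a rival exactly when some vector within distance $\gamma$ of $q$ strictly prefers it to $p$. Definition 1 is therefore a form of perturbation stability in the spirit of Bilu and Linial (2012). In multi-class prediction, it says that $q$ lies at distance at least $\gamma$ from the decision boundary. It is invariant under translating and scaling $S$, and it allows inner products to be arbitrarily close when the corresponding points are close.

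### 2.3 Randomized partition trees on stable queries

An RPT (Dasgupta and Sinha 2015) projects the points of a node on a Gaussian direction. It splits them at the projected point whose fractile is drawn uniformly from $[1/4,3/4]$, and stops when at most $n_0$ points remain. A query follows the splits to one leaf.

**Proposition 1** *For every even $n\ge4$, $n_0\ge1$ and $\varepsilon>0$, there are a set $S=-S$ of $n$ points and a $\frac12$-stable query such that, after **T1**, **T2** or **T3**:*

(i) *at least $n/2$ points are $(1+\varepsilon)$-approximate nearest neighbors of the query;*

(ii) *an RPT retrieves $p$ with probability at most $3n_0/n$.*

*Proof* Let $N=n/2$ and let $e_0,\dots,e_N$ be orthonormal. For small $\delta>0$ and $1\le i,j\le N$, put
$$x_i=\sqrt{1-\delta^6-(i-1)^2\delta^4}\;e_0+\delta^3e_i,\qquad q_j=\frac{e_0+\sqrt2e_j}{\sqrt3}.$$
Let $S=\{\pm x_1,\dots,\pm x_N\}$. As $\delta\to0$, the direction of $x_j-x_i$ tends to $(e_j-e_i)/\sqrt2$ for $i\ne j$, and that of $x_j+x_i$ tends to $e_0$. Both limits have inner product $1/\sqrt3$ with $q_j$. So for small $\delta$, every $q_j$ is $\frac12$-stable with answer $x_j$.

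Here $\beta=1$. Writing $e_{N+1}$ for the added coordinate,
$$P(\pm x_i)=\pm e_0+(i-1)\delta^2e_{N+1}+O(\delta^3).$$
The distances from $Q(q_j)$ to $P(x_1),\dots,P(x_N)$ have a common positive limit, which gives (i).

For (ii), fix the direction $g$ and the fractile at every possible node. Almost surely, for small $\delta$, the order of the projections at a node is determined by the signs of $g_0$ and $g_{N+1}$, and the split value tends to $g_0$ or $-g_0$. The partition is thus eventually constant, and does not depend on coordinates $1,\dots,N$ of the directions.

The query projects to $(g_0+\sqrt2g_j)/\sqrt3$, which almost surely differs from $\pm g_0$. Its leaf is therefore eventually a fixed set of at most $n_0$ signed indices, and the law of this random set is the same for all $j$. For some $j$, the index of $x_j$ lies in the set with probability at most $n_0/N=2n_0/n$. Choose this $j$ and take $\delta$ small. □

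A forest of $L$ such trees therefore needs $Ln_0\ge n/6$ to succeed with probability $1/2$.

## 3 Maximum inner product search with median trees

We now leave the data untransformed, split at the median, and route the query by the sign of its projection. This amounts to sending the query to infinity, where NNS becomes MIPS (see Chen et al. 2025). As in the RPTS variant of Keivani et al. (2018), nodes on the same level share a direction.

> **Algorithm 1** Median tree
>
> Draw independent $g_0,g_1,\ldots\sim N(0,I_d)$. At a node of depth $i$ with point set $U$:
>
> 1. If $|U|\le n_0$, make a leaf containing $U$.
> 2. Otherwise sort $U$ by $g_i^\top x$. Recurse on the top $\lceil|U|/2\rceil$ points and on the bottom $\lceil|U|/2\rceil$ points.
>
> A query moves to the top child if $g_i^\top q>0$, and to the bottom child otherwise.

The depth is at most $h=\lceil\log_2(n/n_0)\rceil$. The tree stores $O(n)$ indices and $h$ directions.

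**Theorem 1** *Let $q$ be $\gamma$-stable, where $0<\gamma<1$, and let $\theta=\arccos\gamma$. A median tree retrieves $p$ with probability at least $(1-\theta/\pi)^h$.*

*Proof* The levels are independent, so it suffices to show that at a node with $m$ points including $p$, the chosen child contains $p$ with probability at least $1-\theta/\pi$.

That child consists of the top $\lceil m/2\rceil$ points along $\tilde g=\operatorname{sign}(g^\top q)\,g$. We can write $\tilde g=|\xi|q+w$, where $\xi\sim N(0,1)$ and $w$ is an independent standard Gaussian in $q^\perp$. Define the closed set
$$A=\Big\{a\in q^\perp:\ \#\{x\in U\setminus\{p\}:a^\top u_{px}<0\}\le\lfloor (m-1)/2\rfloor\Big\}.$$
The points counted for $a$ and for $-a$ are disjoint, so at least one of $a,-a$ lies in $A$. Hence $\Pr(w\in A)\ge1/2$.

Each $u_{px}$ has component at least $\cos\theta$ along $q$, and a component of norm at most $\sin\theta$ in $q^\perp$. Suppose that $\|w-a\|<|\xi|\cot\theta$ for some $a\in A$. Then every $x$ with $a^\top u_{px}\ge0$ satisfies
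$$\tilde g^\top u_{px}\ \ge\ |\xi|\cos\theta-\|w-a\|\sin\theta\ >\ 0.$$
So the rank of $p$ is at most $\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$, and $p$ is in the chosen child.

The Gaussian isoperimetric inequality (Borell 1975) states that $\Pr(w\in A)\ge1/2$ implies $\Pr(\operatorname{dist}(w,A)<t)\ge\Pr(\xi'<t)$ for $t>0$, where $\xi'\sim N(0,1)$. Taking $\xi'$ independent of $\xi$, the failure probability is at most $\Pr(\xi'\ge|\xi|\cot\theta)$. This is the Gaussian measure of a planar wedge of angle $2\theta$, which is $\theta/\pi$. □

The bound is attained when $n=2^h$, $n_0=1$ and $S$ lies on a line at angle $\theta$ to $q$. The quantity $1-\theta/\pi$ is the collision probability of hyperplane hashing (Charikar 2002).

**Corollary 1** *Let $\rho=\log_2\frac{\pi}{\pi-\theta}<1$. A forest of $O((n/n_0)^\rho)$ independent median trees answers a $\gamma$-stable query exactly with probability $0.99$, in time $O(d(n_0+\log n))$ per tree.*

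*Proof* Each tree succeeds with probability at least $2^{-\rho h}\ge\frac12(n_0/n)^\rho$. □

## 4 Trees with the optimal space complexity

The forest of Corollary 1 needs polynomially many trees. We now build a single tree that works in near-linear space and improves as more space is allowed. Fix $0<\gamma<1/\sqrt2$ and put
$$s=\sqrt2\gamma,\qquad 0\le\rho_u\le\frac{1-s^2}{s^2},\qquad\rho_q=\Big(\sqrt{1-s^2}-s\sqrt{\rho_u}\Big)^2. \tag{3}$$
Implied constants and $o(1)$ terms depend only on $\gamma$ and $\rho_u$.

**Theorem 2** *For every set $S\subset\mathbb R^d$ of $n$ points and every $1\le n_0\le n$, there is a randomized tree with*

- *space $O(dn)+n^{1+o(1)}(n/n_0)^{\rho_u}$,*
- *construction time $d\,n^{1+o(1)}(n/n_0)^{\rho_u}$,*
- *query time $d\,n_0\,(n/n_0)^{\rho_q}\,n^{o(1)}$.*

*For every query $q$, the following hold with probability $1-O(1/\log n)$.*

(i) *If $m_\gamma(q)\le n_0$, the tree returns an exact answer.*

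(ii) *In all cases, it returns a point whose inner product with $q$ is at least that of some $\gamma$-rival.*

With $n_0=1$, this gives the last three rows of Table 1. With $\rho_u=0$ and $n_0=m_\gamma(q)$, the cost relative to a linear scan is $(m_\gamma(q)/n)^{2\gamma^2}n^{o(1)}$. This quantity plays the role of the potential function and involves no reduction. Part (ii) bounds the additive error on any query by $\gamma$ times the largest distance from $p$ to a rival, regardless of the norms in $S$.

Trees of Gaussian filters, and the aim of making arbitrary data behave like random data, come from Andoni and Razenshteyn (2015) and Andoni et al. (2017). They reach that aim by removing dense clusters. We instead replace the points at every node by new vectors that are exactly orthogonal in small groups.

### 4.1 Orthogonal witnesses

A stable query with answer $x$ has inner product at least $\gamma$ with every average of the vectors $u_{xz}$. We look for an average of length about $1/\sqrt2$, because normalizing it raises $\gamma$ to $\sqrt2\gamma$. The proof combines a perceptron iteration (Novikoff 1962) with the obtuse-angle packing argument of Rankin (1955). For MIPS we take $E_0=\{0\}$ below. The extra generality is used in Sect. 4.4.

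**Lemma 1** *Let $k\ge20$ and let $X$ be a set of $K=k^{3k}$ labels. For distinct $x,z\in X$, let $u_{xz}=-u_{zx}\in\mathbb R^d$ have norm at most 2. Suppose that their components orthogonal to a given subspace $E_0$, of dimension at most 1, have norm at most 1.*

*In time $dK^{O(1)}$ one can choose $k$ labels $x$ and pairwise orthogonal vectors $v_x\perp E_0$, each of norm 0 or 1, with the following property. For every chosen $x$, every vector $q$ with $\|q\|\le2$ and every $\gamma\in(2/k,1]$,*
$$q^\top u_{xz}\ge\gamma\ \text{ for all }z\in X\setminus\{x\}\quad\Longrightarrow\quad q^\top v_x\ge\sqrt2\gamma-9/k. \tag{4}$$

We call the chosen labels a *group* and $v_x$ the *witness* of $x$.

*Proof* We choose the labels one at a time. Let $E$ be the span of $E_0$ and the earlier witnesses, so that $\dim E\le k$. Let $Y$ be the set of unchosen labels, so that $|Y|\ge K-k\ge k(5k^2)^k$. Write $w'$ and $w''$ for the components of a vector $w$ in $E^\perp$ and $E$. Define
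$$\langle w,u\rangle_*=w'^\top u'+k^2w''^\top u'',\qquad\kappa=\frac1{\sqrt2}+\frac2k.$$
In the associated norm, $\|u_{xz}\|_*\le2k$.

For each $x\in Y$, start from $w_0=0$ and try to make $J=4k^4$ steps of the following kind. If some $z\in Y\setminus\{x\}$ has $\langle w_t,u_{xz}\rangle_*\le\kappa\|w_t\|_*$, set $w_{t+1}=w_t+u_{xz}$. Otherwise call $x$ *stuck*.

*Some label is not stuck.* Suppose every $x\in Y$ is stuck at some vector $w$, which is necessarily nonzero. Put $a_x=(w'+k^2w'')/\|w\|_*$. Then
$$\|a_x'\|\le1,\qquad\|a_x''\|\le k,\qquad a_x^\top u_{xz}>\kappa\ \text{ for all }z\in Y\setminus\{x\}.$$
By comparing volumes, a maximal $\frac1{2k}$-separated subset of the ball of radius $k$ in $E$ has at most $(1+4k^2)^k\le(5k^2)^k$ points. Hence there are $k$ labels whose components $a_x''$ are pairwise within distance $1/k$. For any two of them, antisymmetry gives
$$2\kappa<(a_x-a_z)^\top u_{xz}\le\|a_x'-a_z'\|+2/k.$$
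Thus $\|a_x'-a_z'\|>\sqrt2+2/k$, and so $a_x'^\top a_z'<-2/k$. Summing over these $k$ labels gives $\|\sum a_x'\|^2<k-2(k-1)<0$, a contradiction.

*A label that is not stuck has a witness.* Each of its steps satisfies
$$\|w_{t+1}\|_*^2\le\|w_t\|_*^2+2\kappa\|w_t\|_*+4k^2\le(\|w_t\|_*+\kappa)^2+4k^2.$$
By induction, $\|w_t\|_*\le\kappa t+2k\sqrt t$. The vector $\bar w=w_J/J$ is an average of vectors $u_{xz}$, and
$$\|\bar w\|_*\le\frac1{\sqrt2}+\frac3k\le1.$$
In particular, $\|\bar w'\|\le1/\sqrt2+3/k$ and $\|\bar w''\|\le1/k$.

Choose this label and set $v_x=\bar w'/\|\bar w'\|$, or $v_x=0$ if $\bar w'=0$. Then $v_x\perp E$. Under the hypothesis of Eq. 4 we have $q^\top\bar w\ge\gamma$, so $q^\top\bar w'\ge\gamma-2/k>0$. Therefore
$$q^\top v_x\ge\frac{\gamma-2/k}{1/\sqrt2+3/k}\ge\sqrt2\gamma-\frac9k.$$
There are at most $kKJ$ steps in total, each costing $O(dK)$. □

### 4.2 The witness tree

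We use the parameters
$$k=\lceil\sqrt{\ln n}\,\rceil,\qquad\ell=\lceil\ln^2k\rceil,\qquad K=k^{3k},\qquad b=kK,\qquad\Lambda=k^4b,$$
all of which are $n^{o(1)}$. We assume that $n$ is large. Next let
$$r=\sqrt{1+\rho_u},\qquad\tau=s+\sqrt{\rho_u(1-s^2)},\qquad\lambda=\sqrt{2\ln k},$$
$$M=(\lambda+3)r+1,\qquad\eta=\lambda\tau-1.$$
Equation 3 gives $r^2-\tau^2=\rho_q$. Each internal node has $B$ children, of which a query visits $T$, where
$$B=\big\lceil4\ell e^{M^2/2}\big\rceil=k^{1+\rho_u+o(1)},\qquad T=\ell+\big\lceil6Be^{-\eta^2/2}\big\rceil=k^{\rho_q+o(1)}. \tag{5}$$

> **Algorithm 2** Witness tree
>
> For each depth $i$, draw independent $g_{i,1},\dots,g_{i,B}\sim N(0,I_d)$. At a node of depth $i$ with point set $U$:
>
> 1. If $|U|\le n_0\Lambda$, make a leaf storing $U$ and stop.
> 2. Store $\Lambda$ independent uniform samples from $U$.
> 3. Independently shuffle $U$ and cut it into blocks of $b$ points. The last block may be incomplete.
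> 4. In each complete block, while at least $K$ ungrouped points remain, apply Lemma 1 to $K$ of them to form a group. Points of $U$ that end up in no group are *spare*.
> 5. For $j=1,\dots,B$, give child $j$ all spare points, together with the $\ell$ points of each group that have the largest $g_{i,j}^\top v_x$. Recurse on each child.
>
> At each depth $i$, a query selects the $T$ indices $j$ with the largest $g_{i,j}^\top q$ and visits those children of every node it has reached. It returns the best point stored at any visited node.

The witnesses are discarded after construction. The construction does not use $\gamma$, which enters only through $T$. The user can therefore choose $\gamma$ at query time.

### 4.3 Analysis

We first bound the probability that one direction is favored by both the query and the witness of its answer.

**Lemma 2** *Let $v_1,\dots,v_k$ be pairwise orthogonal vectors of norm 0 or 1, and let $q$ be a unit vector with $q^\top v_1\ge s-9/k$. Let $g\sim N(0,I_d)$. For large $k$, with probability at least $\frac14e^{-M^2/2}$, we have $g^\top q\ge\eta$ and at most $\ell$ indices $j$ satisfy $g^\top v_j\ge g^\top v_1$.*

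*Proof* For large $k$ we have $v_1\ne0$. Let $\psi=\arccos s$ and $\varphi=\arctan\sqrt{\rho_u}$. By Eq. 3, $\varphi\le\psi$. Also $r\cos\varphi=1$ and $r\cos(\psi-\varphi)=\tau$. The angle $\psi'$ between $v_1$ and $q$ is at most $\psi+O(1/k)$.

In a plane containing $v_1$ and $q$, let $y$ be the vector of norm $r$ at angle $\min\{\varphi,\psi'\}$ from $v_1$, towards $q$. Then
$$y^\top v_1\ge1,\qquad y^\top q\ge\tau-O(1/k).$$
Let $G$ be the projection of $g$ on this plane, and consider the events
$$\|G-(\lambda+3)y\|\le1\qquad\text{and}\qquad\max_j\,(g-G)^\top v_j\le\lambda.$$
They are independent. The first describes a unit disc on which $\|G\|\le M$, so it has probability at least $\frac12e^{-M^2/2}$. The second fails with probability at most $k\cdot\frac12e^{-\lambda^2/2}=\frac12$.

Suppose both occur. Then, for large $k$,
$$g^\top q\ge(\lambda+3)(\tau-O(1/k))-1\ge\eta,\qquad g^\top v_1\ge\lambda+2.$$
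Any $j$ with $g^\top v_j\ge g^\top v_1$ must have $G^\top v_j\ge2$. By Bessel's inequality there are at most $M^2/4=O(\ln k)$ such indices, which is at most $\ell$ for large $k$. □

*Proof of Theorem 2* **Size and time.** An internal node has $|U|>kb$, so it has at most $|U|/k+b\le2|U|/k$ spare points. Each child therefore has at most $\zeta|U|$ points, where $\zeta=(\ell+2)/k=k^{-1+o(1)}$. The depth is at most
$$H=\Big\lceil\frac{\ln(n/n_0)}{\ln(1/\zeta)}\Big\rceil\le k^2.$$
By Eq. 5,
$$B^H\le(n/n_0)^{1+\rho_u}n^{o(1)},\qquad T^H\le(n/n_0)^{\rho_q}n^{o(1)}.$$
There are at most $2B^H$ nodes, each storing at most $n_0\Lambda$ indices, and there are $BH=n^{o(1)}$ directions. A query visits at most $2T^H$ nodes. This proves the space and query bounds.

Since $B\zeta\ge1$, the point sets at any one depth have total size at most $n(B\zeta)^H\le n_0B^H$. Processing a node costs $dn^{o(1)}$ per point, which proves the construction bound.

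**Correctness.** We follow one path of visited nodes containing $p$, starting at the root. Suppose the path has reached depth $i$, at a node with point set $U$, and condition on all random choices at smaller depths. If the node is a leaf, $p$ is retrieved.

Otherwise, let $f|U|$ be the number of rivals in $U\setminus\{p\}$. Call the node *crowded* if one of them lies in the block of $p$. Since the shuffle is uniform,
$$\Pr(\text{crowded})\le f|U|\,\frac{b-1}{|U|-1}\le bf. \tag{6}$$

Condition further on a shuffle for which the node is not crowded. If $p$ is spare, it belongs to every child. If $p$ is in a group, Lemma 1 gives $q^\top v_p\ge s-9/k$, and the witnesses are independent of the directions at depth $i$. By Lemma 2 and the choice of $B$, except with probability $e^{-\ell}$, some child $j$ contains $p$ and has $g_{i,j}^\top q\ge\eta$.

The number of indices $j$ with $g_{i,j}^\top q\ge\eta$ is binomial with mean at most $Be^{-\eta^2/2}\le T/6$. It reaches $T$ with probability at most $(e/6)^T\le2^{-\ell}$. If it does not, all of these children are visited. So the path extends from an uncrowded node except with probability $2^{1-\ell}$, which is at most $k^{-4}$ for large $k$.

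For (i), we have $f\le n_0/|U|<1/\Lambda$. By Eq. 6 the node is crowded with probability at most $b/\Lambda=k^{-4}$.

For (ii), we stop the path successfully as soon as a node's sample contains a rival. The sample is independent of the shuffle. The probability that the node is crowded and its sample contains no rival is therefore at most
$$bf(1-f)^\Lambda\le b/\Lambda=k^{-4}.$$

In either case, summing over the levels bounds the failure probability by $2Hk^{-4}\le2/k^2=O(1/\log n)$. □

### 4.4 Separated convex sets and exact NNS

The construction sees the data only through the antisymmetric vectors $u_{xz}$. It therefore applies beyond MIPS.

**Corollary 2** *Let $C_1,\dots,C_n$ be nonempty convex subsets of the unit ball of $\mathbb R^d$ at pairwise distance at least $2\gamma$. There is an index of size $dn^{o(1)}+n^{1+\rho_u+o(1)}$ which, given a point $q\in C_i$, takes time $dn^{\rho_q+o(1)}$ to list $n^{\rho_q+o(1)}$ labels that include $i$ with probability $1-o(1)$.*

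*Proof* For each pair, choose a unit vector $w_{ij}=-w_{ji}$ and a scalar $c_{ij}=-c_{ji}$ such that $w_{ij}^\top q+c_{ij}\ge\gamma$ on $C_i$. The separating hyperplane meets the unit ball, so $|c_{ij}|\le1$.

Run Algorithm 2 in $\mathbb R^{d+2}$ with $n_0=1$ and $u_{ij}=(w_{ij},0,c_{ij})$, taking $E_0$ to be the last coordinate axis. Route the query by the unit vector $\tilde q=(q,\sqrt{1-\|q\|^2},0)$. Equation 4 applies to $\tilde q+e_{d+2}$, which has norm $\sqrt2$. Since $v_i\perp E_0$, it gives $\tilde q^\top v_i\ge s-9/k$ whenever $i$ is in a group. The proof of Theorem 2 now applies, with no crowded nodes. □

For example, let $C_x$ consist of the points of the unit ball that lie in the Voronoi cell of $x$, at distance at least $\gamma$ from its boundary. Discarding empty sets and scanning the list gives exact NNS for all such queries, wherever the data points lie.

## 5 Optimality of the trade-off

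Call an index *oblivious* if it has the following form. It has $W$ slots, each holding at most one point of $S$, and it may fill them using any function of $S$ and a random seed. A query reads at most $t$ slots, whose addresses depend only on the query and the seed. It succeeds if it reads $p$.

Forests of median trees are oblivious. So is the witness tree, once we reserve $n_0\Lambda$ slots at each node of the complete $B$-ary tree of depth $H$. The proof below adapts the hypercontractive lower bounds of Panigrahy et al. (2010) and Andoni et al. (2017) to slots with arbitrary data-dependent contents.

**Theorem 3** *Let $0<\gamma<1/\sqrt2$, $\rho_u,\rho_q\ge0$ and $d=\lceil\ln^2n\rceil$. Suppose that an oblivious index with $W\le n^{1+\rho_u+o(1)}$ and $t\le n^{\rho_q+o(1)}$ succeeds with probability at least $1/2$ for every $S$ and every $\gamma$-stable query. Then Eq. 2 holds with $s=\sqrt2\gamma$.*

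*Proof* Fix $\sigma\in(s,1)$. Let $x_1,\dots,x_n,w$ be independent standard Gaussian vectors and let $i$ be a uniform index. Put $z=\sigma x_i+\sqrt{1-\sigma^2}\,w$ and $q=z/\|z\|$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have, for all $j\ne i$,
$$\|z\|^2=(1+o(1))d,\quad\|x_i-x_j\|^2=(2+o(1))d,\quad z^\top(x_i-x_j)=(\sigma+o(1))d.$$
Since $\sigma/\sqrt2>\gamma$, the query is then $\gamma$-stable with answer $x_i$. We can therefore fix a seed for which $x_i$ is read with probability at least $1/3$.

Let $A_j$ be the set of vectors $z$ for which slot $j$ is read, and let $\mu_j$ be its Gaussian measure. Then $\sum_j\mu_j\le t$. Define
$$f_j(x)=\Pr_w\big(\sigma x+\sqrt{1-\sigma^2}\,w\in A_j\big).$$
Gaussian hypercontractivity (Nelson 1973) states that, for every $a>0$, this averaging operation is a contraction from $L^{1+\sigma^2a}$ to $L^{1+a}$ of Gaussian measure. Hence
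$$\mathbb E\max_{l\le n}f_j(x_l)\le n^{\frac1{1+a}}\|f_j\|_{1+a}\le n^{\frac1{1+a}}\mu_j^{\frac1{1+\sigma^2a}}.$$
Given $S$, slot $j$ holds at most one point, which is $x_i$ with probability at most $1/n$. A union bound over slots, followed by concavity, gives
$$\frac13\le\frac1n\sum_{j=1}^W\mathbb E\max_lf_j(x_l)\le n^{-\frac a{1+a}}\;W^{\frac{\sigma^2a}{1+\sigma^2a}}\;t^{\frac1{1+\sigma^2a}}.$$
Comparing exponents of $n$ yields
$$\rho_q+\sigma^2a(1+\rho_u)\ge\frac{a(1+\sigma^2a)}{1+a},$$
which rearranges to
$$\rho_q(1+1/a)+\sigma^2\rho_u(1+a)\ge1-\sigma^2.$$
The infimum of the left side over $a>0$ is $(\sqrt{\rho_q}+\sigma\sqrt{\rho_u})^2$. Letting $\sigma\downarrow s$ completes the proof. □

Theorems 2 and 3 together determine the whole trade-off for oblivious indexes. At a given stability, no data set has a worse exponent than a random one.

## 6 Conclusions

Stability of the answer is enough for exact MIPS in sublinear time, with no assumption on the norms, scales or distribution of the data. The usual reductions can prevent RPTs from exploiting it, while median trees without a reduction exploit it on every data set. Witness trees attain the optimal oblivious trade-off, and they extend to point location among separated convex sets.

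These results have three limitations. First, the $n^{o(1)}$ factors in Theorem 2 are very large, so only the median tree is suited to implementation as it stands, and we report no experiments. Second, neither tree certifies that a query is stable. Third, Theorem 3 does not cover data-dependent addressing or implicitly stored candidates.

The last restriction may matter. Function inversion improves on Eq. 2 in near-linear space for approximate NNS (McCauley 2024), and on the same curve for approximate diameter (Hajiaghayi and Monemizadeh 2026). Can it be combined with witnesses, which depend on the other points of a node? It also remains open whether a tree as simple as Algorithm 1 can attain the exponents of Theorem 2.
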